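# A short proof of existence for quasimonotone equilibrium problems on compact convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of a theorem of Aussel, Cotrina and Iusem. It states that an equilibrium problem on a nonempty compact convex subset of a Banach space is solvable if the bifunction is quasimonotone, E-upper sign-continuous, zero on the diagonal, and semistrictly quasiconvex and lower semicontinuous in its second argument. The proof minimizes one convex function on a polytope. It uses neither a KKM or fixed point theorem nor proper quasimonotonicity.

## 1 Introduction

Let $K$ be a nonempty compact convex subset of a real Banach space $X$, and let $f:K\times K\to\mathbb R$. The equilibrium problem (EP) asks for a point

$$x\in K\ \text{ with }\ f(x,y)\ge 0\quad\forall y\in K,$$

and the associated convex feasibility problem (CFP) asks for a point

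$$x\in K\ \text{ with }\ f(y,x)\le 0\quad\forall y\in K.$$

We call $x$ a *local solution* of CFP if the latter inequality holds for all $y\in K$ close to $x$.

Aussel, Cotrina and Iusem proved in [1, Proposition 5.1] that EP is solvable when $f$ is quasimonotone, E-upper sign-continuous and satisfies $P_1^*$ and $P_2^*$ below. Their proof follows a scheme introduced by Aussel and Hadjisavvas [2] for variational inequalities, and adapted to bifunctions by Bianchi and Pini [3] and by Castellani and Giuli [4]. If $f$ is properly quasimonotone, Ky Fan's lemma [7] solves CFP. If it is not, a separate argument gives a local solution of CFP. In both cases the point obtained solves EP.

Ky Fan's lemma is equivalent to Brouwer's theorem. Since the sets involved are convex, it can be replaced by the convex KKM principle, which has an elementary proof due to Granas and Lassonde [8] (see also [9, Theorem 1]). This replacement gives the simplest earlier proof that we know. Its KKM part is an induction on the number $n$ of sets. One picks $n$ auxiliary points, each lying in all the sets but possibly one, and minimizes the largest distance to the sets over the convex hull of these points. The KKM covering condition then shows that a positive minimum could be decreased. The bifunctions that are not properly quasimonotone still have to be treated afterwards.

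In this note both branches are replaced by one observation. If CFP has no solution, take a smallest finite set $F\subset K$ whose constraints cannot all be met in its convex hull, and minimize over that hull the largest distance to these constraints. *The minimizer is itself a local solution of CFP.* No auxiliary points, covering condition or intersection principle are needed.

The largest-distance function is borrowed from Granas and Lassonde, and the minimal choice of $F$ takes the place of their induction. The condition that $F$ violates is called fip\* by Cotrina and Svensson [6]. The way quasimonotonicity enters at the end of Lemma 3.1 comes from [2]. The passage from local solutions of CFP to solutions of EP is also known (see [1, 3, 4] and [5, Proposition 4.2]), and we prove it again. Our contribution is the direct construction of the local solution.

## 2 Preliminaries

We write $\operatorname{co}F$ for the convex hull of $F$, and $]x,y[\,=\{(1-t)x+ty:\ 0<t<1\}$. A function $h:K\to\mathbb R$ is *semistrictly quasiconvex* if its sublevel sets are convex and, for all $x,y\in K$,

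$$h(y)<h(x)\ \Rightarrow\ h(w)<h(x)\quad\forall w\in\,]x,y[.$$

As in [1], the bifunction $f$ is called

- *quasimonotone* on $K$ if, for all $x,y\in K$,
$$f(x,y)>0\ \Rightarrow\ f(y,x)\le 0;$$

- *E-upper sign-continuous* on $K$ if, for all $x,y\in K$,
$$\big(f(u,x)\le 0\ \ \forall u\in\,]x,y[\,\big)\ \Rightarrow\ f(x,y)\ge 0.$$

The remaining assumptions of [1] are:

$P_1^*$ $\quad f(x,x)=0$ for every $x\in K$;

$P_2^*$ $\quad f(x,\cdot)$ is semistrictly quasiconvex and lower semicontinuous for every $x\in K$.

For $z\in K$, put

$$C(z)=\{u\in K:\ f(z,u)\le 0\}.$$

Under $P_1^*$ and $P_2^*$, this set contains $z$ and is closed and convex. Hence $\operatorname{dist}(\cdot,C(z))$ is continuous and convex, and vanishes exactly on $C(z)$. Quasimonotonicity says that, for all $u,z\in K$,

$$u\notin C(z)\ \Rightarrow\ z\in C(u). \tag{1}$$

For a nonempty finite set $F\subset K$, we define the continuous convex function

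$$d_F(u)=\max_{z\in F}\ \operatorname{dist}(u,C(z)).$$

## 3 Local solutions of the convex feasibility problem

**Lemma 3.1.** *Let $K$ be nonempty, compact and convex, and let $f$ be quasimonotone on $K$ and satisfy $P_1^*$, $P_2^*$. Then there are $x\in K$ and $r>0$ such that $f(u,x)\le 0$ for all $u\in K$ with $\|u-x\|<r$.*

**Proof:** A point common to all the sets $C(z)$ has this property for every $r$, so assume that there is none. By compactness, finitely many of these sets have empty intersection. Thus there is a nonempty finite set $F\subset K$ such that

$$d_F>0\ \text{ on }\ \operatorname{co}F. \tag{2}$$

Choose such an $F$ with as few points as possible. Let $x$ minimize $d_F$ on the compact set $\operatorname{co}F$, and put

$$r=d_F(x)>0,\qquad A=\{z\in F:\ \operatorname{dist}(x,C(z))=r\}\neq\emptyset.$$

By continuity, $d_A=d_F$ near $x$. So $x$ is a local minimizer of $d_A$ on $\operatorname{co}F$, and a global one because $d_A$ is convex. In particular $d_A\ge r$ on $\operatorname{co}A$. Hence $A$ also satisfies (2), and minimality gives $A=F$.

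Consequently, a point $u\in K$ with $\|u-x\|<r$ lies in none of the sets $C(z)$, $z\in F$. By (1), $F\subset C(u)$. Since $C(u)$ is convex, $x\in\operatorname{co}F\subset C(u)$, that is, $f(u,x)\le 0$. □

The next example shows that the local solution cannot always be taken global.

**Example 3.1.** *Let $K=\operatorname{co}\{e_1,e_2,e_3\}$ be the standard triangle in Euclidean $\mathbb R^3$, with indices read modulo $3$. Put $f(e_i,y)=y_{i+1}$, and $f(x,y)=0$ whenever $x$ is not a vertex.*

This bifunction satisfies $P_1^*$ and $P_2^*$. It is quasimonotone because $f(e_{i+1},e_i)=0$, and E-upper sign-continuous because $f\ge0$. The sets $C(e_i)$ are the three sides of $K$, so CFP has no solution. The proof above selects $F=\{e_1,e_2,e_3\}$ and returns the center of the triangle, with $r$ equal to the inradius.

## 4 Existence result

We now obtain [1, Proposition 5.1], with its hypotheses unchanged.

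**Proposition 4.1.** *Let $K$ be a nonempty compact convex subset of a real Banach space $X$. Suppose that $f:K\times K\to\mathbb R$ is quasimonotone and E-upper sign-continuous on $K$, and satisfies $P_1^*$, $P_2^*$. Then there is $x\in K$ such that $f(x,y)\ge0$ for all $y\in K$.*

**Proof:** Take $x$ and $r$ from Lemma 3.1, and suppose that $f(x,y)<0=f(x,x)$ for some $y\in K$. Choose $w\in\,]x,y[$ with $\|w-x\|<r$. Semistrict quasiconvexity gives $f(x,w)<0$. On the other hand, $f(u,x)\le0$ for every $u\in\,]x,w[$, so E-upper sign-continuity gives $f(x,w)\ge0$. This is a contradiction. □

**Remark 4.1.** The same proofs work when the nonempty convex set $K$ is only weakly compact. Indeed, compactness of $K$ served only to find finitely many sets $C(z)$ with empty intersection. These sets are convex and norm closed, hence weakly closed by Mazur's theorem, so weak compactness suffices for that step. The polytope $\operatorname{co}F$ is norm compact in any case.
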